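# Repeated Private Computations: Worst-Case Gains of Randomised Over Deterministic Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inputs of a secure computation can be protected by distorting its output within a hard bound $\Delta$. Ah-Fat and Huth designed deterministic distortions for computations that are run once. We bound how much more min-entropy a randomised distortion can preserve than the best deterministic one, in the worst case over integer-valued functions and priors, when the computation is run $r$ times on the same inputs with fresh coins. For one run, this gain is exactly $\log(2-\frac1{2\Delta+1})$ bits. For sparse functions and $r\ge2$, it is at most $-\log(1-2^{1-r})$. General functions behave very differently. Let $L=\log^*(2\Delta+1)$. As $\Delta\to\infty$, almost a full bit survives $o(L)$ runs, even for uniform inputs. Yet the gain is always $O(L^{3/2}/\sqrt r)$. It is $\Omega(1/\sqrt r)$ whenever $r\le(\Delta/60)^2$, so in that range it is determined up to a power of the iterated logarithm.

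**Keywords:** Quantitative information flow, bounded distortion, composition, replicability

## 1 Introduction

The public result of a secure computation carries information about its private inputs. Distorting that result reduces the leakage, but applications such as auctions need the distortion to stay below a fixed bound $\Delta$ with certainty. Ah-Fat and Huth [1] formalised this requirement through randomised $\Delta$-approximations.

Although their framework allows randomness, both of their algorithms are deterministic. For *sparse* functions, the first is optimal among all approximations under uniform priors. The second is optimal among deterministic approximations under any priors. This leaves open how much randomness could add.

The answer depends on another assumption of [1], namely that a computation is never repeated on the same inputs. A deterministic approximation reveals nothing new when it is repeated, whereas a randomised one gives the attacker a fresh sample each time. One might expect a few runs to cancel any benefit of randomisation. We show that this is true for sparse functions and false in general. In the worst case, the number of runs needed grows without bound, at a rate polynomial in the iterated logarithm of $\Delta$.

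**Contributions.** Let $\log\rho(r,\Delta)$ be the worst-case min-entropy gain of randomised over optimal deterministic $\Delta$-approximations after $r$ independent runs. Let $\rho_{sp}$ be the same quantity for $2\Delta$-sparse functions. Write $w=2\Delta+1$ and $L=\log^*w$.

1. We prove that $\rho(1,\Delta)=\rho_{sp}(1,\Delta)=2-1/w$.
2. We prove that $1+2(\Delta/w)^r\le\rho_{sp}(r,\Delta)\le1/(1-2^{1-r})$ for $r\ge2$.
3. We derandomise any repeated approximation and obtain $\rho(r,\Delta)\le1+O(L^{3/2}/\sqrt r)$.
4. For large $\Delta$, we construct functions showing that $\rho(r,\Delta)\ge2-(r+1)/\lfloor L/3\rfloor$.
5. We prove that $\rho(r,\Delta)\ge1+1/(180\sqrt r)$ when $\Delta\ge60\sqrt r$. For large $\Delta$ and $r\le\Delta^{1/L}$, we improve this to $1+\Omega(\min\{1,\sqrt{L/r}\})$.

**Outline of Paper.** Section 2 reviews earlier work and Section 3 explains our approach. Section 4 collects the tools we use, and Section 5 defines the model. Sparse functions are treated in Section 6. Sections 7 and 8 give upper and lower bounds for general functions. Section 9 discusses limitations and Section 10 concludes.

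**Notations.** We write $[\![a;b]\!]$ for the integers from $a$ to $b$, and call $W(o)=[\![o-\Delta;o+\Delta]\!]$ the *window* of $o$. The *hull* of a tuple, multiset or distribution is the smallest integer interval containing its entries or support. The indicator of a set $K$ is $1_K$, the point mass at $t$ is $\delta_t$, and $x_+=\max(x,0)$. The law of $r$ independent draws from $P$ is $P^r$. The symbol $\log$ refers to base 2, and $\log^*x$ counts the applications of $\log$ needed to bring $x$ to at most 1. We assume $\Delta\ge1$, so that $L\ge2$.

## 2 Related Works

Our results connect three lines of research.

**Leakage Under Hard Constraints.** The closest work is [1], whose model we adopt. Liao et al. [2] optimise maximal $\alpha$-leakage under hard distortion, and Américo et al. [3] study deterministic channels of minimal leakage. Simon et al. [4] compute optimal deterministic and randomised paddings of files under min-entropy, a setting close to that of sparse functions. These works optimise the leakage of one observation. We know of no earlier worst-case comparison of the two classes of mechanisms as a function of the number of runs.

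**Repeated Observations.** The leakage of a fixed channel converges exponentially fast under repetition [5], at a rate that depends on the channel. We need bounds that hold uniformly over all channels of bounded distortion. Section 8 shows that such bounds decay only polynomially until $r$ is of order $\Delta^2$.

**Interior Points and Replicability.** An interior point of a sample is a point of its hull. Bun et al. [6] showed that finding one with differential privacy over a domain $X$ needs $\Omega(\log^*|X|)$ samples. Appendix B adapts their recursive construction. Kaplan et al. [7] and Cohen et al. [8] gave algorithms whose sample size is polynomial in $\log^*|X|$. Appendix A uses the trimming and domain reduction of their TreeLog algorithm.

Replicability is due to Impagliazzo et al. [9], and private algorithms can be made replicable through correlated sampling [10]. Together, [8] and [10] give replicable interior points from a number of samples nearly quadratic in $L$. Our rule needs a cubic number. We include it because its analysis is short and its error has no logarithmic factor in the sample size. What is new here is that this problem governs the min-entropy of repeated approximations.

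## 3 Objectives and Methodology

Three questions determine our approach.

Q1 Which mechanisms are compared?

Q2 Why does repetition favour determinism?

Q3 Why should the iterated logarithm appear?

**A1: Mechanisms.** As in [1], a mechanism sees only the true output and must publish a value in its window. It keeps no state between runs. The designer knows the function, the priors and $r$.

**Example 1.** *Let $\Delta=1$ and let the output be the secret itself, with prior $(1,2,3,2,1)/9$ on $[\![-2;2]\!]$. The best deterministic mechanism lets an attacker guess the secret with probability $5/9$, however often it is run. Publishing a uniform element of $W(o)\cap W(0)$ lowers this to $1/3$. After two runs of that mechanism, the probability is $31/54$, which exceeds $5/9$.*

**A2: Simulation.** Every interior point of the published values lies in the window of the true output. If the attacker can reliably extract the same interior point whenever the true output is $o$, then she can simulate a deterministic mechanism.

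**A3: Stability.** For sparse functions, a median of each output's noise distribution suffices for the analysis. In general, similar noise distributions must also receive the same point, since separating them may reveal the secret. This requires a stable choice of interior point, which is where $\log^*$ arises.

## 4 Background

We measure privacy by min-entropy [11].

**Definition 1.** *The vulnerability of $Y$ given $S$ is $\mathrm V(Y\mid S)=\sum_s\max_yp(y,s)$. The conditional min-entropy is $-\log\mathrm V(Y\mid S)$.*

The next notion specialises replicability [9] to our setting.

**Definition 2.** *An interior point rule on $n$ samples maps each $S\in\mathbb Z^n$ of diameter at most $2\Delta$, and each value of a random seed $\sigma$, to a point $A(S,\sigma)$ of the hull of $S$. It is $\eta$-replicable if*
$$\Pr[A(S,\sigma)\ne A(S',\sigma)]\le\eta$$
*for every distribution $P$ on a window, where $S,S'\sim P^n$ and $\sigma$ are independent.*

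Appendix A uses two standard facts.

*Efron–Stein inequality* [12, Theorem 3.1]. Let $S,S'\sim P^n$ be independent, and let $S^{(i)}$ be $S$ with its $i$th entry resampled. For real-valued $F$,
$$\mathbb E(F(S)-F(S'))^2\le\sum_i\mathbb E(F(S)-F(S^{(i)}))^2 .$$

*Correlated sampling* (see [10]). All finitely supported distributions $\pi$ on $\mathbb Z$ can be sampled from one seed so that the samples of $\pi$ and $\pi'$ differ with probability at most $\|\pi-\pi'\|_1$. For instance, draw independent standard exponential variables $E_c$ and minimise $E_c/\pi(c)$.

## 5 Repeated Approximations

**Assumption 1.** *The targeted input $Y$ and the remaining input $Z$ are independent and have finite domains. The output $O=f(Y,Z)$ is an integer, with domain $\mathbb D_O$. The inputs are drawn once, and each of the $r$ runs uses independent coins.*

A *mechanism* $\mathscr H$ assigns to each $o\in\mathbb D_O$ a distribution $\mathscr H(\cdot\mid o)$ on $W(o)$. Composed with $f$, it is a randomised $\Delta$-approximation in the sense of [1]. We write deterministic mechanisms as functions $h$, and put $\mathscr H^r(s\mid o)=\prod_i\mathscr H(s_i\mid o)$.

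For $v\colon\mathbb D_O\to\mathbb R_{\ge0}$, let
$$N(v)=\max_y\sum_op(y,o)\,v(o).$$
This functional is monotone, positively homogeneous and subadditive. The vulnerabilities after $r$ runs are
$$\mathrm V_r(\mathscr H)=\sum_{s\in\mathbb Z^r}N\big(\mathscr H^r(s\mid\cdot)\big),\qquad \mathrm V(h)=\sum_cN\big(1_{h^{-1}(c)}\big).$$
The first is non-decreasing in $r$ by subadditivity. The second does not depend on $r$.

**Definition 3.** *We let $\rho(r,\Delta)$ be the supremum of $\min_h\mathrm V(h)/\mathrm V_r(\mathscr H)$ over all functions, priors and mechanisms $\mathscr H$.*

A standard shifting argument shows that the gain $\log\rho$ is below one bit.

**Theorem 1.** *For all $r\ge1$, we have $\rho(r,\Delta)\le2-1/w$.*

*Proof.* Partition $\mathbb Z$ into blocks of $w$ consecutive integers, and let $h$ map each block to its centre. For each block $B$, we have $1_B\le\sum_{c:\,W(c)\cap B\ne\emptyset}\mathscr H(c\mid\cdot)$ on $\mathbb D_O$. Hence $\mathrm V(h)\le\sum_cn_cN(\mathscr H(c\mid\cdot))$, where $n_c$ counts the blocks meeting $W(c)$.

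Of the $w$ such partitions, one has $n_c=1$ and the others have $n_c=2$. The average of $\mathrm V(h)$ over them is therefore at most $(2-1/w)\mathrm V_1(\mathscr H)\le(2-1/w)\mathrm V_r(\mathscr H)$. □

## 6 Sparse Functions

A function is *$2\Delta$-sparse* if $|f(y,z)-f(y,z')|>2\Delta$ for all $y$ and all $z\ne z'$. Let $\rho_{sp}$ be the supremum of Definition 3 restricted to such functions. Algorithm 2 of [1] attains $\min_h\mathrm V(h)$ for them [1, Theorem 6]. Thus $\log\rho_{sp}$ is the largest improvement that any mechanism can make on that algorithm.

**Theorem 2.** *For $r\ge1$, we have $\rho_{sp}(r,\Delta)\ge1+2(\Delta/w)^r$. For $r\ge2$, we have $\rho_{sp}(r,\Delta)\le1/(1-2^{1-r})$.*

*Proof.* For the lower bound, take $f(y,z)=y+(6\Delta+1)z$ and $p(y)=(w-|y|)^r/\kappa$ on $[\![-2\Delta;2\Delta]\!]$, where $\kappa$ normalises. Outputs with different $z$ have disjoint windows, so it suffices to treat $z=0$.

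Let $\mathscr H(\cdot\mid y)$ be uniform on $W(y)\cap W(0)$, a set of size $w-|y|$. Every non-zero value of $p(y)\mathscr H^r(s\mid y)$ equals $1/\kappa$, so $\mathrm V_r(\mathscr H)=w^r/\kappa$.

Given $h$, put $c=h(0)$. Neither $c-\Delta-1$ nor $c+\Delta+1$ can be mapped to $c$, and they are too far apart to share an image. Their probabilities are $(\Delta+c)^r/\kappa$ and $(\Delta-c)^r/\kappa$, where a value outside the domain has probability 0. By convexity, $\mathrm V(h)\ge(w^r+2\Delta^r)/\kappa$.

For the upper bound, let $d(o)=\max_yp(y,o)$. We always have $N(v)\ge d(o)v(o)$. By sparsity, $N(1_K)=\max_{o\in K}d(o)$ whenever $K$ lies in a window.

Given $\mathscr H$, we build $h$ greedily. At step $i$, take an unassigned output $o_i$ of largest $d(o_i)$ and a median $c_i\in W(o_i)$ of $\mathscr H(\cdot\mid o_i)$. Map all unassigned outputs of $W(c_i)$ to $c_i$. Then $\mathrm V(h)=\sum_id(o_i)$.

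Let $E_i$ be the set of tuples in $W(o_i)^r$ whose hull contains $c_i$. For $i<j$ we have $c_i\notin W(o_j)$, so these sets are disjoint. A tuple drawn from $\mathscr H^r(\cdot\mid o_i)$ misses $E_i$ only if all its entries lie strictly on one side of the median. This has probability at most $2^{1-r}$. Hence
$$\mathrm V_r(\mathscr H)\ge\sum_id(o_i)\,\mathscr H^r(E_i\mid o_i)\ge(1-2^{1-r})\mathrm V(h).\qquad\square$$

Since $1+2\Delta/w=2-1/w$ and $\Delta/w\to1/2$, Theorems 1 and 2 give the following.

**Corollary 1.** *We have $\rho(1,\Delta)=\rho_{sp}(1,\Delta)=2-1/w$. As $r\to\infty$, we have $\sup_\Delta\rho_{sp}(r,\Delta)=1+2^{1-r}+O(4^{-r})$.*

After ten runs on a sparse function, for example, no mechanism improves on Algorithm 2 of [1] by as much as $0.003$ bits.

## 7 Derandomisation for General Functions

We now turn a replicable rule into a deterministic mechanism. Agreement for most seeds is not enough by itself, because the vulnerability may be concentrated on the few outputs where a given seed fails. We therefore give those outputs a fallback, and pay for it with the tuples on which the rule disagrees with itself.

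**Theorem 3.** *If there is an $\eta$-replicable interior point rule on $n$ samples with $\eta<1/12$, then $\rho(2n,\Delta)\le1/(1-12\eta)$.*

*Proof.* Fix $\mathscr H$ and a partition of $\mathbb Z$ into blocks of $w$ consecutive integers. For a seed $\sigma$ and an output $o$, let $\pi$ be the law of $A(S,\sigma)$ when $S\sim\mathscr H^n(\cdot\mid o)$. If $\pi(c)>1/2$ for some $c$, put $o$ in a class $K_c$, and note that $c\in W(o)$. Otherwise put $o$ in a class $K_B$, where $B$ is its block.

Let $h_\sigma$ map $K_c$ to $c$ and $K_B$ to the centre of $B$. This is a deterministic mechanism, and $\mathrm V(h_\sigma)\le\sum_KN(1_K)$.

Consider a tuple $s=(S,S')$ of length $2n$ that some output can produce. Put $c=A(S,\sigma)$ and $c'=A(S',\sigma)$. We assign weights $\lambda_\sigma(K,s)$ to the classes:

- If $c=c'$, then $K_c$ has weight 1.
- If $c\ne c'$, then $K_c$ and $K_{c'}$ have weight $3/2$, and $K_B$ has weight 2 for each of the at most two blocks meeting $W(s_1)$.

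All other weights are 0. The total weight is at most 1 in the first case and at most 7 in the second. With $D(s)=\Pr_\sigma[c\ne c']$, we get
$$\mathbb E_\sigma\sum_K\lambda_\sigma(K,s)\le1+6D(s).\tag{1}$$

Now fix $\sigma$ and $o\in K$, and draw $s\sim\mathscr H^{2n}(\cdot\mid o)$. We claim that $\mathbb E_s\lambda_\sigma(K,s)\ge1$. If $K=K_c$, this expectation is $\pi(c)^2+3\pi(c)(1-\pi(c))$, which is at least 1 because $\pi(c)\ge1/2$. If $K=K_B$, then $o\in B\cap W(s_1)$, so the expectation is $2(1-\sum_c\pi(c)^2)$. This is at least 1 because every $\pi(c)\le1/2$.

Put $\lambda'_\sigma(K,s)=\lambda_\sigma(K,s)/(1+6D(s))$. As $\lambda_\sigma\le2$, we have $\lambda'_\sigma\ge\lambda_\sigma-12D$. Replicability gives $\mathbb E_sD(s)\le\eta$ for every output. Hence, pointwise on $\mathbb D_O$,
$$(1-12\eta)\,1_K\le\sum_s\lambda'_\sigma(K,s)\,\mathscr H^{2n}(s\mid\cdot).$$
Apply $N$, sum over $K$ and average over $\sigma$. By (1), we obtain $(1-12\eta)\,\mathbb E_\sigma\mathrm V(h_\sigma)\le\mathrm V_{2n}(\mathscr H)$. □

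The next theorem, proved in Appendix A, supplies the rule.

**Theorem 4.** *For every $n\ge1$, there is an $\eta$-replicable interior point rule on $n$ samples with $\eta=352L^{3/2}/\sqrt n$.*

**Corollary 2.** *There is an absolute constant $C$ such that $\rho(r,\Delta)\le1+CL^{3/2}/\sqrt r$ for all $r,\Delta\ge1$.*

*Proof.* For $r\ge2$, take $n=\lfloor r/2\rfloor$. If $\eta\le1/24$, then Theorem 3 gives $\rho(r,\Delta)\le1+24\eta$. The remaining cases follow from Theorem 1. □

## 8 Lower Bounds for General Functions

All instances in this section have uniformly distributed inputs. They therefore also show that the optimality of deterministic mechanisms under uniform priors [1, Theorem 4] fails without sparsity.

We first turn any family of noise distributions into an instance. Each distribution is used by two outputs whose windows overlap only around its hull. A deterministic mechanism must either separate these outputs or name an interior point.

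**Lemma 1.** *Let $\mathcal P$ be a finite set of distributions on $[\![0;m-1]\!]$, and let $\mu$ be a distribution on $\mathcal P$. Assume that all probabilities are rational and that $\Delta\ge2m|\mathcal P|$. Then there are a labelling $\chi\colon\mathcal P\to\mathbb Z$, a map $\mathrm{pos}\colon\mathbb Z\to\mathbb Z$ and functions $\psi_c\ge0$ on $[\![0;m-1]\!]^r$ such that, with*
$$U_c(P)=\mathbb E_{s\sim P^r}\psi_c(s),\qquad e_c(P)=U_c(P)-1[\chi(P)=c],\qquad e(P)=\sum_ce_c(P),$$
*the following hold.*

1. *For all $c$ and $P\in\mathcal P$, we have $e_c(P)\ge0$.*
2. *If $\mathrm{pos}(\chi(P))$ is outside the hull of $P$, then $e(P)\ge1$.*
3. *We have $\rho(r,\Delta)\ge1+\mathbb E_{P\sim\mu}\,e(P)$, witnessed by uniform inputs.*

*Proof.* Let $M=2|\mathcal P|$ and number the distributions by $i(P)\in[\![0;|\mathcal P|-1]\!]$. Define
$$o^-_P=M\max P+i(P)-\Delta,\qquad o^+_P=M\min P-i(P)+\Delta,$$
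where $\min P$ and $\max P$ are the ends of the hull. The values $o_P^-$ are negative, the values $o_P^+$ are positive, and each determines $i(P)$ by reduction modulo $M$. So they are distinct. Let $\mathbb D\subseteq[\![-\Delta;2\Delta]\!]$ be the set of these values, and write $P_o=P$ for $o=o^\pm_P$.

On output $o$, let $\mathscr H$ publish $MX$ with $X\sim P_o$. Since $\Delta\ge Mm$, both $MX-o^-_P$ and $o^+_P-MX$ lie in $[\![0;\Delta]\!]$. Hence $\mathscr H$ is a mechanism.

Put $\omega(s)=\mathbb E_{P\sim\mu}P^r(s)$ and
$$Q=\Big\{u\in\mathbb R_{\ge0}^{\mathbb D}:\ \sum_ou(o)P_o^r(s)\le\omega(s)\text{ for all }s\Big\}.$$
Summing the constraints shows that $Q$ is bounded, so it is a rational polytope, and it has non-zero points. Let $u_0,\dots,u_{n-1}$ be its non-zero vertices, and let $N_Q(v)=\max_{u\in Q}\langle u,v\rangle$.

We use $n$ translates of $\mathbb D$, with $\mathscr H$ translated accordingly, and the joint law
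$$p(y,\,o+6\Delta j)=\gamma\,u_{(y+j)\bmod n}(o),\qquad y,j\in[\![0;n-1]\!],$$
where $\gamma$ normalises. Then $Y$ is uniform. The probabilities of outputs given $Y$ are rational, so some $f$ realises them with $Z$ uniform and independent of $Y$. Outputs of probability 0 affect no vulnerability, so we may keep them in the domain.

Different translates have disjoint windows, and $N=\gamma N_Q$ on each translate. The constraints of $Q$ give $\mathrm V_r(\mathscr H)\le n\gamma\sum_s\omega(s)=n\gamma$. Let $h$ minimise $\sum_cN_Q(1_{h^{-1}(c)})$ among deterministic mechanisms on $\mathbb D$. The best deterministic vulnerability is $n\gamma$ times this minimum, so the minimum is at most $\rho(r,\Delta)$.

By linear programming duality, there is $\psi_c\ge0$ with
$$N_Q(1_{h^{-1}(c)})=\sum_s\omega(s)\psi_c(s)=\mathbb E_{P\sim\mu}U_c(P),$$
and with $U_c(P_o)\ge1$ whenever $h(o)=c$. We take $\psi_c=0$ outside the image of $h$. Setting $\chi(P)=h(o_P^-)$ gives claims 1 and 3.

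Finally, let $\mathrm{pos}(c)=\lfloor c/M+1/2\rfloor$. If $h(o_P^+)\ne\chi(P)$, then $e(P)\ge1$. Otherwise $\chi(P)$ lies in both windows, so $M\min P-i(P)\le\chi(P)\le M\max P+i(P)$. As $i(P)<M/2$, this puts $\mathrm{pos}(\chi(P))$ in the hull of $P$. □

Next we show that a change of label between close distributions has a cost.

**Lemma 2.** *In the setting of Lemma 1, let $P_a=(\beta P_0+a^2\delta_t)/(\beta+a^2)$, where $P_0(t)=0$ and $\beta\ge20r$. Suppose that $a\ge1$ is an integer, that $P_{a-1},P_a,P_{a+1}\in\mathcal P$, and that $\chi(P_a)=c\ne\chi(P_{a-1})$. Then*
$$e_c(P_{a-1})+e_c(P_{a+1})\ge1/12.$$

*Proof.* If $\nu$ entries of $s$ equal $t$, then $P_a^r(s)$ is a constant multiple of $\varphi(a)=a^{2\nu}(\beta+a^2)^{-r}$, with $0^0=1$. We claim that
$$\varphi(a)\le6\varphi(a-1)+\tfrac12\varphi(a+1).\tag{2}$$
We may assume that $\varphi(a+1)<2\varphi(a)$. Taking logarithms gives
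$$2\nu\ln(1+1/a)<\ln2+(2a+1)/20.$$
For $a=1$ this forces $\nu=0$, and then $\varphi(1)\le\varphi(0)$. For $a\ge2$, we use $\ln(1+1/a)\ge1/(a+1)$ and $(\beta+(a-1)^2)(\beta+(a+1)^2)\le(\beta+a^2+1)^2$ to get
$$\ln\frac{\varphi(a)^2}{\varphi(a-1)\varphi(a+1)}\le\frac{2\nu}{a^2-1}+\frac{2r}\beta\le\frac{\ln2+(2a+1)/20}{a-1}+\frac1{10}<\ln3 .$$
Thus $\varphi(a)<6\varphi(a-1)$, which proves (2).

Summing (2) over the tuples $s$ with weights $\psi_c(s)$ gives
$$1\le U_c(P_a)\le6e_c(P_{a-1})+\tfrac12\big(1+e_c(P_{a+1})\big),$$
and the claim follows. □

Noise with only two values already shows that the rate $1/\sqrt r$ in Corollary 2 is the right one.

**Theorem 5.** *If $\Delta\ge60\sqrt r$, then $\rho(r,\Delta)\ge1+1/(180\sqrt r)$.*

*Proof.* Let $m=2$ and $q=\lceil\sqrt{20r}\rceil$. Let $\mathcal P$ consist of
$$P_a=\frac{q^2\delta_0+a^2\delta_1}{q^2+a^2},\qquad P'_a=\frac{q^2\delta_1+a^2\delta_0}{q^2+a^2},\qquad 0\le a\le q+1 .$$
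Then $|\mathcal P|\le2q+4\le15\sqrt r$, so Lemma 1 applies with $\mu$ uniform. It suffices to show that $\sum_Pe(P)\ge1/12$.

This holds if $e(\delta_0)\ge1$ or $e(\delta_1)\ge1$. Otherwise claim 2 of Lemma 1 gives $\chi(\delta_0)\ne\chi(\delta_1)$. Since $P_q=P'_q$, the label then changes along one of the two sequences at some $a\in[\![1;q]\!]$, and Lemma 2 applies. □

To make the gain grow with $\Delta$, we need a random set of points in which the neighbourhood of each point is hidden from the others. The following lemma is proved in Appendix B.

**Lemma 3.** *Let $\Delta$ be sufficiently large and $k=\lfloor L/3\rfloor$. There are $m\le\log\log w$ and a random configuration $\xi$ with rational law, consisting of integers $0\le t_1<\dots<t_k<m$ and intervals $J_1,\dots,J_k$ covering $[\![t_1;t_k]\!]$, with the following property. For every $j$ and every integer-valued function $g$ of $(t_i)_{i\ne j}$, we have $\Pr[g\in J_j]\le1/k^2$.*

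**Theorem 6.** *For all sufficiently large $\Delta$ and all $r\ge1$, with $k=\lfloor L/3\rfloor$,*
$$\rho(r,\Delta)\ge1+(1-1/k)^{r+1}\ge2-\frac{r+1}k .$$

*Proof.* Let $\mathcal P$ consist of the uniform distributions on non-empty subsets of $[\![0;m-1]\!]$. Draw $\xi$. Let $P$ be uniform on $\{t_1,\dots,t_k\}$, and let $P_{-j}$ be uniform on this set without $t_j$. Since $2m2^m\le\Delta$ for large $\Delta$, Lemma 1 applies with $\mu$ the law of $P$.

By Lemma 3, with probability at least $1-1/k$ we have $\mathrm{pos}(\chi(P_{-j}))\notin J_j$ for all $j$. It suffices to show that $e(P)\ge(1-1/k)^r$ on this event.

If $\mathrm{pos}(\chi(P))$ is outside the hull of $P$, then $e(P)\ge1$. Otherwise it lies in some $J_j$, so $c=\chi(P_{-j})$ differs from $\chi(P)$. Pointwise, $P^r\ge(1-1/k)^rP_{-j}^r$. Hence
$$e_c(P)=U_c(P)\ge(1-1/k)^rU_c(P_{-j})\ge(1-1/k)^r.\qquad\square$$

When $r$ is much larger than $L$, an attacker notices the removal of a point. We then reduce the weight of that point gradually.

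**Theorem 7.** *There is an absolute constant $C'>0$ such that, for all sufficiently large $\Delta$ and $1\le r\le\Delta^{1/L}$,*
$$\rho(r,\Delta)\ge1+C'\min\{1,\sqrt{L/r}\}.$$

*Proof.* Take $k$, $m$ and $\xi$ from Lemma 3. Let $q$ be the least even integer with $q\ge18\sqrt{r/k}$, and put $\tau(\alpha)=(1-1/q)^\alpha$. Draw $a_1,\dots,a_k\in[\![0;kq]\!]$ independently of each other and of $\xi$, with $\Pr[a_i\ge\alpha]=\tau(\alpha)$ for $0\le\alpha\le kq$. Then $\Pr[a_i=\alpha]\ge\tau(\alpha)/q$.

Let $P_{\xi,a}$ give $t_i$ a probability proportional to $a_i^2$, with $P_{\xi,0}=\delta_0$. Let $\mathcal P$ be the set of these distributions and $\mu$ the law of $P_{\xi,a}$. We have
$$|\mathcal P|\le2^m(kq+1)^k\le(\log w)(7L)^{L/3}\Delta^{1/6},$$
so Lemma 1 applies for large $\Delta$. Consider three conditions:

- (a) Every $a_i$ is below $kq$.
- (b) At least $k/4+1$ indices have $a_i\ge q/2$.
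- (c) For every $j$, setting $a_j$ to 0 gives a distribution $P$ with $\mathrm{pos}(\chi(P))\notin J_j$.

Condition (a) fails with probability at most $ke^{-k}$. Since $\tau(q/2)\ge1/2$, Chebyshev's inequality shows that (b) fails with probability $O(1/k)$. Lemma 3, applied for each fixed $a$, shows that (c) fails with probability at most $1/k$. For large $\Delta$, all three hold with probability at least $1/2$.

Let $G$ be the event that they hold and that $\mathrm{pos}(\chi(P_{\xi,a}))$ is in the hull of $P_{\xi,a}$. If $\Pr[G]\le1/4$, then claim 2 of Lemma 1 gives $\mathbb E\,e\ge1/4$ and we are done. So assume that $\Pr[G]>1/4$.

Fix $\xi$ and a label $c$ with $\mathrm{pos}(c)\in[\![t_1;t_k]\!]$. Only such labels occur on $G$. Let $j$ be the first index with $\mathrm{pos}(c)\in J_j$. Fix also $(a_i)_{i\ne j}$, and write $P_\alpha$ for the distribution with $a_j=\alpha$. We claim that
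$$\mathbb E_{a_j}\,e_c(P_{a_j})\ge\frac1{24q}\Pr_{a_j}\big[G\text{ and }\chi(P_{a_j})=c\big].\tag{3}$$

Suppose that the event on the right is non-empty. By (b), $\beta=\sum_{i\ne j}a_i^2\ge kq^2/16\ge20r$. Let $\alpha$ be least with $\chi(P_\alpha)=c$. By (c) and (a), $1\le\alpha<kq$. Lemma 2 gives $e_c(P_{\alpha-1})+e_c(P_{\alpha+1})\ge1/12$. Each of the values $\alpha\pm1$ has probability at least $\tau(\alpha)/(2q)$, while the event on the right has probability at most $\tau(\alpha)$. This proves (3).

The index $j$ depends only on $\xi$ and $c$. We may therefore average (3) over $(a_i)_{i\ne j}$, sum over $c$ and average over $\xi$. This gives $\mathbb E\,e\ge1/(96q)$, and $q\le20\max\{1,\sqrt{r/k}\}$. □

Corollary 2 and Theorems 1 and 6 locate the point at which randomisation stops helping.

**Corollary 3.** *Let $\Delta\to\infty$ and $r=r(\Delta)$. The gain $\log\rho(r,\Delta)$ tends to one bit if $r/L\to0$, and to zero if $r/L^3\to\infty$.*

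## 9 Discussion and Future Works

**The exponent of $L$.** For large $\Delta$ and $L\le r\le\Delta^{1/L}$, the gain lies between constant multiples of $L^{1/2}/\sqrt r$ and $L^{3/2}/\sqrt r$. We have not determined the exponent. Theorem 3 accepts any replicable rule, so a better rule improves the upper bound directly.

**Other privacy measures.** Theorems 1 and 3 use only that $N$ is monotone, positively homogeneous and subadditive. They and Corollary 2 therefore hold for dependent inputs, and for $g$-vulnerability with any non-negative gain function.

**Limitations.** Our lower bounds are worst-case statements, and the instances depend on $r$. Those of Section 8 are given by tables, and we make no claim about low-degree polynomials. Theorems 6 and 7 need values of $\Delta$ far beyond practical ones. Their role is to show that no fixed number of runs suffices for all $\Delta$. Theorems 1, 2 and 5 are explicit at small parameters. Finally, a mechanism that stores and replays its first answer avoids repetition altogether, but needs the persistent state that our model excludes.

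## 10 Conclusion

Under a hard distortion bound on an integer output, randomisation improves on the best deterministic approximation by less than one bit, and we gave the exact worst-case value for a single run. For sparse functions, repetition removes this gain exponentially fast, so the second algorithm of [1] is nearly optimal among all stateless approximations after a few runs. For general functions, the worst-case gain lasts for a number of runs polynomial in $\log^*\Delta$. It then decays as $1/\sqrt r$, up to a power of $\log^*\Delta$, at least until $r$ is of order $\Delta^2$.

# Appendices

## A Proof of Theorem 4

We may assume that $n\ge8L$, since otherwise $\eta>1$. Put $\theta=\lfloor n/(8L)\rfloor\ge n/(16L)$.

Let $b_1=\lceil\log w\rceil$ and $b_{j+1}=\lceil\log(b_j+1)\rceil$. For $x\ge1$ we have $\log(x+5)+1\le\log x+4$. By induction, $b_j$ exceeds the $j$-fold logarithm of $w$ by at most 4 for $j\le L$. In particular, $b_L\le5$.

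A *dyadic interval of height $\ell$* is a set $[\![i2^\ell;(i+1)2^\ell-1]\!]$ with $i\in\mathbb Z$. Its *landmarks* are its two ends and, if $\ell\ge1$, the first point of its right half. The *depth* of $c$ in a multiset is the smaller of the number of elements that are at most $c$ and the number that are at least $c$. To *draw by* a score means to draw with probability proportional to its square.

**Algorithm 1** Sampling an interior point

*Input:* a multiset $S_1$ of at least $n$ integers, of diameter at most $2\Delta$.

1. For $j=1,\dots,L$:
   - Remove the $\theta$ smallest and $\theta$ largest elements of $S_j$ to obtain $T_j$.
   - For $0\le\ell\le b_j$, let $G_j(\ell)=\sum_I(|T_j\cap I|-\theta)_+$, summing over dyadic intervals of height $\ell$.
   - Let $S_{j+1}$ be the multiset on $[\![0;b_j]\!]$ that has exactly $G_j(\ell)$ elements at most $\ell$, for each $\ell$.
2. Draw $c_{L+1}$ by its multiplicity in $S_{L+1}$.
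3. For $j=L,\dots,1$:
   - Draw a dyadic interval $I_j$ of height $c_{j+1}$ by $|T_j\cap I_j|$.
   - Draw a landmark $c_j$ of $I_j$ by its depth in $S_j$.
4. Return $c_1$.

**Sizes.** The map $x\mapsto(x-\theta)_+$ is superadditive on non-negative numbers, so $G_j$ is non-decreasing and $S_{j+1}$ is well defined. The multiset $T_j$ has diameter below $2^{b_j}$, so it meets at most two dyadic intervals of height $b_j$. Hence $|S_{j+1}|\ge|S_j|-4\theta$, and $|S_{L+1}|\ge4L\theta\ge8\theta$.

**Correctness.** We show that every draw has an option of score at least $\theta$, and that $c_j$ is in the hull of $S_j$. Both claims hold in Step 2, as $S_{L+1}$ has at most six distinct values.

Suppose that $\ell=c_{j+1}$ is in the hull of $S_{j+1}$. Then $G_j(\ell)>0$, so some interval of height $\ell$ has score above $\theta$. The interval $I_j$ that is drawn meets $T_j$.

If $\ell=0$ or $T_j\not\subseteq I_j$, then an end of $I_j$ is in the hull of $T_j$. Otherwise $T_j$ meets both halves of $I_j$. Indeed, if it lay in one half, then $G_j(\ell-1)=G_j(b_j)$ and so $\max S_{j+1}<\ell$. The middle landmark is then in the hull of $T_j$.

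In either case some landmark has depth above $\theta$ in $S_j$. The landmark that is drawn has positive depth, so it is in the hull of $S_j$.

**Sensitivity.** Adding one element to $S_j$ adds exactly one element, say $x$, to $T_j$. This raises $G_j(\ell)$ by 1 precisely when the dyadic interval of height $\ell$ around $x$ already contains at least $\theta$ elements of $T_j$. That condition is monotone in $\ell$, so $S_{j+1}$ either is unchanged or gains one element. By induction, the same is true of every $S_j$ and $T_j$ when an element is added to $S_1$.

Compare the two executions after a history of draws that is possible in both. The next score vectors $v,v'$ satisfy $\|v-v'\|_2\le\sqrt3$ and $\|v\|_2\ge\theta$. Their normalisations are thus within distance $2\sqrt3/\theta$, and have inner product at least $1-6/\theta^2$. These normalisations are the square roots of the two conditional laws.

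By induction over the $2L+1$ draws, the square roots of the laws of the full histories have inner product at least $1-6(2L+1)/\theta^2$. By Cauchy–Schwarz, passing to the law of $c_1$ does not decrease this inner product. Write $\pi_S$ for the law of the output on input $S$. Adding an element to $S$ then moves $\sqrt{\pi_S}$ by a squared distance of at most $12(2L+1)/\theta^2\le30L/\theta^2$. By the triangle inequality, replacing an element moves it by a squared distance of at most $120L/\theta^2$.

**Replicability.** Let $A(S,\sigma)$ be the correlated sample of $\pi_S$. The Efron–Stein inequality, applied to each coordinate of $\sqrt{\pi_S}$, gives
$$\mathbb E\big\|\sqrt{\pi_S}-\sqrt{\pi_{S'}}\big\|_2^2\le120nL/\theta^2 .$$
Since $\|\pi-\pi'\|_1\le2\|\sqrt\pi-\sqrt{\pi'}\|_2$, the two samples differ with probability at most $2\sqrt{120nL}/\theta\le352L^{3/2}/\sqrt n$. □

## B Proof of Lemma 3

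Let $B=4k^2+1$, $m_1=1$ and $m_{n+1}=B^{m_n}$. We construct a random strictly increasing sequence of $n$ integers in $[\![0;m_n-1]\!]$ with the following property. For any two consecutive terms, any integer-valued function $g$ of the remaining terms lies in the closed interval between them with probability at most $2/(B-1)$.

**Base case.** For $n=1$, take the single term 0.

**Inductive step.** Let $y_1<\dots<y_n$ be such a sequence. Independently, draw $x_0$ with $m_n$ base-$B$ digits that are independent and uniform in $[\![0;B-2]\!]$. Position 0 is the least significant. Obtain $x_j$ from $x_0$ by adding 1 to the digit at position $y_j$ and setting all lower digits to 0. Then $x_0<x_1<\dots<x_n<m_{n+1}$.

For the pair $(x_0,x_1)$, condition on $y_1,\dots,y_n$ and on all digits of $x_0$ except the one at position $y_1$. This fixes $x_2,\dots,x_n$, and hence $g$. If $x_0\le g\le x_1$, then the digit of $g$ at position $y_1$ equals that of $x_0$ or exceeds it by 1. This has probability at most $2/(B-1)$.

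For a pair $(x_i,x_{i+1})$ with $i\ge1$, condition on $x_0$. Then $g$ is a function of the terms $y_j$ with $j\notin\{i,i+1\}$. If $x_i\le g\le x_{i+1}$, then the highest position at which $g$ differs from $x_0$ lies in $[\![y_i;y_{i+1}]\!]$. By induction, this has probability at most $2/(B-1)$.

**The configuration.** Take such a sequence $x_1<\dots<x_{2k-1}$, and let $m=m_{2k-1}$. Put $t_j=x_{2j-1}$. Let $J_j$ be the union of the at most two intervals joining $t_j$ to an adjacent term. These sets cover $[\![t_1;t_k]\!]$. A function of $(t_i)_{i\ne j}$ falls in $J_j$ with probability at most $4/(B-1)=1/k^2$. All probabilities in the construction are rational.

**Size.** With $b=\lceil\log B\rceil$, we have $2b\,m_{n+1}\le2^{2b\,m_n}$. Hence
$$\log^*m\le2k+\log^*(2b)\le2L/3+O(\log^*L).$$
For large $\Delta$ this is below $L-2=\log^*(\log\log w)$, so $m\le\log\log w$. □
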